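# The Price of Imperfect Monitoring in Dynamic Non-Bayesian Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays a repeated game against Nature with $n$ actions, $m$ states and unknown payoffs. Monderer and Tennenholtz showed that he can secure the competitive ratio $CR$ in almost all stages if he observes past states, and that this may be impossible if he observes only his rewards. We determine how much is lost in the second case. A fixed power $CR^{\kappa}$ can still be secured in almost all stages, and we find the least exponent for every $n$ and $m$. It is $2m-3$ for two actions, and $m-\frac32+\sqrt{(m-1)^2+\frac14}$ whenever $n,m\ge3$. We also find, for every $n$ and $\kappa$, the largest fraction of stages in which $CR^\kappa$ can be secured whatever the number of states. This fraction is $2/(n+1)$ for the competitive ratio itself, it is $(\kappa+1)/(\kappa+2)$ for two actions, and it tends to $1-1/\kappa$ as $n$ grows. It is reached after polynomially many stages. All guarantees are uniform over payoff functions and over strategies of Nature.

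## 1. Introduction

An agent who acts repeatedly in an unfamiliar environment often learns the result of what he did and nothing else. Consider a farmer who plants one crop each season. His yield depends on the crop and on soil conditions that he cannot observe, even afterwards, and for which he has no probabilistic model. He would like his yield in most seasons to be a reasonable fraction of what the best crop for that season would have given. His difficulty is that this goal compares different crops in the same season, and he never sees such a comparison.

Monderer and Tennenholtz (1997) modeled situations of this kind as repeated games against Nature with an unknown payoff function. Their benchmark is the *competitive ratio* $CR$, the least number such that some action is within a factor $CR$ of the best action in every state. Under *perfect monitoring*, where each state is revealed after the fact, they gave a strategy that meets this benchmark in almost all stages. Under *imperfect monitoring*, where only the reward is revealed, they showed by an example with two actions and three states that such a strategy need not exist.

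Their example does not say how much the agent loses. Payoffs are unbounded, so the loss might be unbounded too. We therefore ask two questions. Which power of $CR$, if any, can be secured in almost all stages? And in what fraction of the stages can a given power, such as $CR$ itself, be secured?

Section 2 defines the setting. In Section 3 we reduce both questions to a one-shot problem in which the agent knows the distribution of each action's reward, but not how the rewards of different actions are coupled. Section 4 determines the least exponent that works in almost all stages. It is about twice the number of states. It increases when a third action is added, and further actions do not change it. Section 5 determines the optimal fraction of stages when the number of states is unrestricted. Section 6 discusses related work.

## 2. Preliminaries

The agent knows a set $A$ of $n\ge2$ actions and a set $S$ of $m\ge2$ states. He does not know the payoff function $u:A\times S\to(0,\infty)$, or any bound on it. At stage $t$ he chooses $a_t$ and Nature simultaneously chooses $s_t$. He then observes $u(a_t,s_t)$ and nothing else. Both may randomize, and Nature's strategy may depend on $u$ and on all past actions and states.

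We work with the real matrix $w=\ln u$. Define the *regret* and the *minmax regret* by
$$R_w(a,s)=\max_b w(b,s)-w(a,s),\qquad r(w)=\min_a\max_s R_w(a,s).$$
Then $r(w)=\ln CR$. An action attaining the minimum is a *$CR$ action*.

Fix $\kappa\ge1$. Action $a$ *succeeds* at $s$ if $\max_b u(b,s)/u(a,s)\le CR^\kappa$, that is, if $R_w(a,s)\le\kappa\, r(w)$. Otherwise it *fails*. Let $\chi_w(a,s)$ be the indicator of success, and let $N_T=\sum_{t\le T}\chi_w(a_t,s_t)$.

A fraction $v$ is *attainable* if for every $\delta>0$ there are a strategy and an integer $K$ such that
$$Prob\big(N_T\ge(v-\delta)T\ \text{ for every }T\ge K\big)\ge1-\delta \tag{1}$$
for every $u$ and every strategy of Nature. It is *efficiently attainable* if $K$ can be taken polynomial in $n$, $m$ and $1/\delta$. Let $v(n,m,\kappa)$ be the largest attainable fraction. For $v=\kappa=1$, condition (1) is the $\delta$-optimality of Monderer and Tennenholtz.

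A *scenario* is a pair $(w,q)$, where $q$ is a probability distribution on $S$. Its *success vector* $g\in[0,1]^A$ is given by $g_a=\sum_s q(s)\chi_w(a,s)$. The *distance* between two scenarios is
$$\sum_{a\in A}\sum_{y}\big|\,q(w(a,\cdot)=y)-q'(w'(a,\cdot)=y)\,\big|.$$
An *$\varepsilon$-family* is a finite nonempty collection of scenarios with pairwise distances at most $\varepsilon$. Its *value* is $\max_x\min_g x\cdot g$, where $x$ ranges over mixed actions and $g$ over the success vectors of the family. Let $v_\varepsilon$ be the infimum of the values of all $\varepsilon$-families.

A scenario with fewer than $m$ states can be padded by duplicating a column and splitting its probability. Deleting a state of probability zero does not increase $r(w)$, so it does not increase $g$. Hence $v_0$ is nonincreasing in $m$, and in computing it we may assume that every $q$ has full support.

## 3. A Static Characterization

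The agent cannot distinguish between the scenarios of a $0$-family. We show that this is the only obstacle he faces.

**Theorem 3.1:** *(i) For all $\varepsilon,\delta\in(0,1)$ some strategy satisfies (1) with $v=v_\varepsilon$ and with $K$ polynomial in $n,m,1/\varepsilon,1/\delta$. (ii) $v(n,m,\kappa)=v_0$.*

The idea is to keep weights on all matrices that can be formed from the rewards seen so far. Matrices that predict similar observations are served by a common mixed action. Matrices that predict different observations bet against one another.

Given finite nonempty sets $Y_a\subset\mathbb R$, let $E=\{(a,y):y\in Y_a\}$. Let $H$ be the set of matrices $h$ with $h(a,s)\in Y_a$ for all $a,s$.

**Lemma 3.2:** *For every distribution $p$ on $H$ there are a mixed action $x$ and functions $f_h:E\to[-4/\varepsilon,4/\varepsilon]$ such that $\sum_hp_hf_h=0$ and $\sum_hp_h\beta_h\ge v_\varepsilon$, where*
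$$\beta_h=\min_s\sum_a\big[x_a\chi_h(a,s)+f_h(a,h(a,s))\big].$$

**Proof:** Replace each minimum by an expectation under a distribution $q_h$ on $S$. By the minimax theorem, it suffices to find $x$ and $(f_h)$ after $(q_h)$ is given.

Put $\sigma_h(a,y)=q_h(h(a,\cdot)=y)$ and $\bar\sigma=\sum_hp_h\sigma_h$. Let $\psi_h=\frac2\varepsilon\,\mathrm{sign}(\sigma_h-\bar\sigma)$, taken coordinatewise, and let $f_h=\psi_h-\sum_{h'}p_{h'}\psi_{h'}$. Let $H'=\{h:\|\sigma_h-\bar\sigma\|_1\le\varepsilon/2\}$. The terms involving $f$ contribute
$$\sum_hp_h\,f_h\cdot\sigma_h=\frac2\varepsilon\sum_hp_h\|\sigma_h-\bar\sigma\|_1\ge p(H\setminus H').$$
If $H'$ is nonempty, the scenarios $(h,q_h)$ with $h\in H'$ form an $\varepsilon$-family. So for a suitable $x$ the remaining terms contribute at least $v_\varepsilon\,p(H')$. □

**Proof of Theorem 3.1:** (i) Let $\gamma=\delta/4$, $C=9n/(\varepsilon\gamma)$ and $\eta=\gamma/C^2$. Initially $Y_a=\{0\}$ for every $a$. Play is divided into phases, and each phase starts with $p$ uniform on $H$.

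At each stage the agent takes $x$ and $(f_h)$ from Lemma 3.2, extending each $f_h$ by zero outside $E$. He plays $a$ with probability $\pi_a=(1-\gamma)x_a+\gamma/n$. On observing $y_t=w(a_t,s_t)$ he computes
$$L_{t,h}=v_\varepsilon-\beta_h+f_h(a_t,y_t)/\pi_{a_t},$$
multiplies each $p_h$ by $e^{\eta L_{t,h}}$, and renormalizes. If $y_t\notin Y_{a_t}$, he adds it to $Y_{a_t}$ and starts a new phase. Let $I_t$ be the indicator of this event, so that $\sum_t I_t\le nm$.

We have $|L_{t,h}|\le C$ and $\sum_hp_hL_{t,h}\le0$. Hence $\sum_hp_he^{\eta L_{t,h}}\le e^{\eta^2C^2}$. It follows that over the first $\ell$ stages of a phase, every $h$ satisfies
$$\sum_t L_{t,h}\le \frac{\ln|H|}{\eta}+\gamma\ell\le\frac{nm\ln(m+1)}\eta+\gamma\ell. \tag{2}$$

Call a state $s$ *known* if $w(a,s)\in Y_a$ for all $a$. In each phase, let $h^*\in H$ be obtained from $w$ by replacing every unknown column with a known one, so that $r(h^*)\le r(w)$. If no state is known, let $h^*\in H$ be arbitrary. Define
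$$\xi_t=\chi_w(a_t,s_t)+L_{t,h^*}+(C+1)\frac n\gamma I_t .$$

Condition on the past and on $s_t$. If $s_t$ is known, the definition of $\beta_{h^*}$ gives
$$\mathbb E L_{t,h^*}\ge v_\varepsilon-\sum_ax_a\chi_{h^*}(a,s_t)\ge v_\varepsilon-\sum_ax_a\chi_w(a,s_t),$$
so $\mathbb E\xi_t\ge v_\varepsilon-\gamma$. If $s_t$ is unknown, then $\mathbb EI_t\ge\gamma/n$, so $\mathbb E\xi_t\ge1$.

Also $|\xi_t|\le C'=2(C+1)n/\gamma$. By Azuma's inequality, $\sum_{t\le T}\xi_t\ge(v_\varepsilon-2\gamma)T$ except with probability at most $\exp(-\gamma^2T/(8C'^2))$. When this holds, (2) yields
$$N_T\ge(v_\varepsilon-3\gamma)T-\frac{(nm+1)\,nm\ln(m+1)}\eta-\frac{(C+1)n^2m}\gamma .$$
A union bound over $T\ge K$ gives (1) with polynomial $K$.

(ii) Take a $0$-family, and in scenario $(w,q)$ let Nature draw states independently from $q$. The agent's history has the same law in all the scenarios. Thus $\mathbb EN_T/T=x\cdot g$, where the vector $x$ of expected action frequencies does not depend on the scenario. This proves $v(n,m,\kappa)\le v_0$.

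For the converse, by (i) it suffices to show that $v_0\le\lim_{\varepsilon\downarrow0}v_\varepsilon$. By the minimax theorem and Carathéodory's theorem, every family has a subfamily of at most $n+1$ scenarios with the same value. Take $\varepsilon_k$-families of $n+1$ scenarios, allowing repetitions, with $\varepsilon_k\to0$ and with values tending to $\lim v_\varepsilon$.

Pass to a subsequence on which the success indicators are constant, the pattern of equalities among all matrix entries is constant, and the distributions converge. Distances and values depend only on these data, and are continuous in the distributions. So the matrices of any one term, with the limiting distributions, form a $0$-family of value $\lim v_\varepsilon$. □

## 4. Success in Almost All Stages

This section contains our first main result. Define
$$\kappa^*(n,m)=\begin{cases}2m-3& n=2,\\ 2& n\ge3,\ m=2,\\ m-\frac32+\sqrt{(m-1)^2+\frac14}& n\ge3,\ m\ge3.\end{cases}$$

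**Theorem 4.1:** *$v(n,m,\kappa)=1$ if and only if $\kappa\ge\kappa^*(n,m)$. For $\kappa\ge2m-1$ the fraction $1$ is efficiently attainable.*

In particular, the competitive ratio itself can be secured in almost all stages exactly when $n=m=2$. For two actions and three states, the size of the example of Monderer and Tennenholtz, the best power is $CR^3$.

Roughly, an action that is good in one scenario can be bad in an indistinguishable one only if its values form a long chain with small gaps. Each value in the chain uses up a state.

**Lemma 4.2:** *Let $(w,q)$ and $(w',q')$ be at distance at most $\varepsilon$. Suppose that the regret of $a$ in $w'$ never exceeds $\rho$. Let $b$ be a $CR$ action of $w$, let $r=r(w)$, and let $q(s)>\varepsilon$. Define the* chain *$y_1<\dots<y_k$ as the longest list of consecutive values of $w(a,\cdot)$ that starts at $y_1=w(a,s)$ and has all gaps at most $\rho+r$. Then*
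$$w(b,s)\le y_k+\rho\qquad\text{and}\qquad R_w(a,s)\le k(\rho+r).$$
*If $y_k$ is the largest value of $w(a,\cdot)$, then $R_w(a,s)\le k\rho+(k-1)r$. In all cases $R_w(a,s)\le m\rho+(m-1)r$.*

**Proof:** Every action $c$ satisfies $w'(c,\cdot)\le w'(a,\cdot)+\rho$. Therefore
$$q\big(w(c,\cdot)>y_k+\rho\big)\le q\big(w(a,\cdot)>y_k\big)+\varepsilon .$$
The state $s$ is not in the event on the right, and $q(s)>\varepsilon$. So whenever the event on the right is contained in the event on the left, we have $w(c,s)\le y_k+\rho$.

The containment holds for $c=b$, because every value of $a$ above $y_k$ exceeds $y_k+\rho+r$. If $y_k$ is the largest value, it holds for every $c$. The bounds now follow from $y_k-y_1\le(k-1)(\rho+r)$ and $R_w(b,s)\le r$. For the last bound, note that $k\le m-1$ unless $y_k$ is the largest value. □

**Proof of Theorem 4.1:** We begin with efficiency. In an $\varepsilon$-family, choose a $CR$ action of a scenario whose minmax regret is smallest. By Lemma 4.2, for $\kappa\ge2m-1$ this action succeeds in every scenario at every state of probability above $\varepsilon$. Hence $v_\varepsilon\ge1-m\varepsilon$, and Theorem 3.1(i) applies.

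Next let $\kappa=\kappa^*(n,m)$, and take a $0$-family with full supports. By Theorem 3.1(ii), sufficiency follows if some action fails nowhere in the family. Assume that there is no such action.

The set $Y_a$ of values of action $a$ is the same in all scenarios. Subtract a constant so that the largest entry is $0$, and call $-y$ the *depth* of $y$. Call $a$ *full* if $|Y_a|=m$, and *short* otherwise. In every scenario, a full action takes each of its values at exactly one state. For full $a$, let $D(a)$ be the sum of the depths of its values. Say that $a$ has *slack* $\rho$ if its regret never exceeds $\rho$ in some scenario of the family.

For each $a$, fix a scenario and a state at which $a$ fails, and a $CR$ action $b$ of that scenario. We call this a *step* $a\to b$, and call the minmax regret $r$ of the scenario its *scale*. Thus $b$ has slack $r$. Following steps from any action produces an infinite *path*. In the scenario of a step,
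$$\sum_s\big(w(b,s)-w(a,s)\big)=\sum_s\big(R_w(a,s)-R_w(b,s)\big)>(\kappa-m)r. \tag{3}$$
If $n=2$, then $b$ has regret $0$ at the failing state, and the right side improves to $(\kappa-m+1)r$. Now $\kappa\ge m$ for $n\ge3$, and $\kappa\ge m-1$ for $n=2$. So $D(b)<D(a)$ whenever both actions are full. Consequently, *every path contains a short action*.

Let $\Delta=-\max_c\min Y_c$. If $a$ has slack $\rho$, then $\max Y_a\ge-\rho$ and $\min Y_a\ge-\Delta-\rho$. The scale $r$ of the step from $a$ therefore satisfies
$$\kappa r<\Delta+\rho. \tag{4}$$

**Case 1: $n=2$.** There are steps $a\to b$ and $b\to a$, of scales $r$ and $\rho$ respectively, and we may assume $\rho\le r$. At the state where $a$ fails, Lemma 4.2 gives
$$(2m-3)r<w(b,s)-w(a,s)\le(2k-1)r.$$
So $k=m$ and $a$ is full. Now exchange the two rows of every matrix and change their signs. This produces a $0$-family with the same regrets, so the same argument shows that $b$ is full. This is a contradiction.

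**Case 2: $n\ge3$ and $m=2$.** Start a path at an action with least value $-\Delta$. Its first scale is below $\Delta$, and by (4) so are all later ones. A short action is constant, with depth at least $\Delta$, so it has no slack below $\Delta$. Hence all actions after the first are full, a contradiction.

**Case 3: $n,m\ge3$.** Here $\kappa^2=(2m-3)\kappa+m-1$ and $2m-\frac52<\kappa<2m-2$. Put $\lambda=1+1/\kappa$. The quadratic equation gives
$$(m-1)\lambda=\kappa-m+2,\qquad(\kappa-m+1)\lambda=m-1,\qquad(m-1)(1+\lambda)=\kappa+1=\kappa\lambda, \tag{5}$$
and
$$\nu:=\frac{\kappa-m+2}{m-2}=\frac{(\kappa+1)^2}{\kappa^2-\kappa-1}>\lambda .$$

Consider a step $a\to b$ of scale $r$, where $a$ has slack $\rho$, and the chain at its failing state $s$. By Lemma 4.2 and (5) there are four types of step.

| Type | Chain | Consequence |
|---|---|---|
| I | $k\le m-2$ | $r<\rho/\nu$ |
| II | $k=m-1$, $y_k=\max Y_a$ | $r<\rho/\lambda$ |
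| III | $k=m-1$, $y_k<\max Y_a$ | $r<\lambda\rho$ |
| IV | $k=m$ | $(\kappa-m+1)r<m\rho$ |

In particular no action has slack $0$, so all minmax regrets in the family are positive.

In types III and IV, $a$ is full and $y_1$ is its least value. Then $w(b,s)>y_1+(\kappa-1)r$, and $w(b,\cdot)\ge y_2-r$ at the other states. If $\rho\le(\kappa-1)r$, it follows that
$$\min Y_b\ge y_k+\rho-(k-1)(\rho+r). \tag{6}$$
In type IV we also have $y_k+\rho\ge0$, so under the same condition
$$\Delta\le(m-1)(\rho+r). \tag{7}$$

*Claim. If $r_0$ is the least minmax regret in the family, then some short action has slack $\nu r_0$.*

Rescale so that $r_0=1$. Take a path $a_0\to a_1\to\cdots$ from an action of slack $1$, with scales $r_1,r_2,\ldots\ge1$. It suffices to show that
$$\Delta\le\frac{\kappa(\kappa+1)}{\kappa-1}. \tag{8}$$
Indeed, the right side is less than $(\kappa-1)\nu$, since $\kappa(\kappa^2-\kappa-1)<(\kappa-1)^2(\kappa+1)$. Then (4) gives $r_i\le\nu$ for all $i$ by induction, and the path contains a short action.

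As $r_1\ge1$, the first step has type III or IV. In type IV we have $(\kappa-m+1)(1+r_1)<\kappa+1$. So (7) gives $\Delta<\lambda(\kappa+1)$, which implies (8).

Suppose the first step has type III, so that $r_1<\lambda$. Let $\theta=y_{m-1}+1$. In the scenario where $a_0$ has regret at most $1$, all entries outside one column are at most $\theta$. So every action has at most one value above $\theta$.

Since $r_2\ge1>r_1/\lambda$, the second step, taken with slack $r_1$, has type III or IV. Thus $a_1$ is full. Its values $z_1<\dots<z_m$ satisfy $z_{m-1}\le\theta$ and, by (6),
$$z_1\ge\theta-(m-2)(1+r_1)>\theta-(\kappa-\lambda).$$

Suppose the second step has type III. At its failing state, $a_2$ has a value at most $z_{m-1}+r_1$, by Lemma 4.2. At the state where $a_1$ takes $z_m$, it has a value at least $z_m-r_2>z_{m-1}+r_1$. The former value is thus not the largest value of $a_2$, so it is at most $\theta$. Hence $(\kappa-1)r_2<\theta-z_1<\kappa-\lambda$, contradicting $r_2\ge1$.

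So the second step has type IV. Then $0\le z_m+r_1\le\theta+2r_1+r_2$, and therefore $\kappa r_2<-z_1<\kappa+\lambda+r_2$. Since $r_1<\lambda<\kappa-1$, we may apply (7):
$$\Delta<(m-1)\Big(\lambda+\frac{\kappa+\lambda}{\kappa-1}\Big)=\frac{\kappa(\kappa+1)}{\kappa-1}.$$
This proves the claim.

Now rescale so that the least slack of any short action is $1$, and let $b_0$ be a short action with this slack. Every action with slack below $1$ is full. By the claim all scales are at least $1/\nu$, so no step taken with slack at most $1$ has type I.

Follow the path $b_0\to b_1\to\cdots$, and now let $r_1,r_2,\ldots$ denote its scales. The first step has type II. So $r_1<1/\lambda$, and $b_0$ has exactly $m-1$ values. In increasing order of depth, their depths are at most $1+j(1+r_1)$ for $j=0,\dots,m-2$. In particular,
$$\Delta<m-1+(m-2)/\lambda=\kappa/\lambda.$$

The path from $b_1$ contains a short action, so there is a first $t\ge1$ with $r_{t+1}\ge1$. The actions $b_1,\dots,b_t$ are full. By (4), $r_t>\kappa-\kappa/\lambda=1/\lambda$. Hence $t\ge2$, and
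$$D(b_{t-1})\le D(b_1). \tag{9}$$
We contradict (9) by estimating both sides. Write $B=\binom{m-1}2$.

In the scenario of the first step, $b_0$ takes one of its values twice and the others once. By (3),
$$D(b_1)<2m-2+(2m-2-\kappa)r_1+B(1+r_1)\le\kappa+\frac1\lambda+B\Big(1+\frac1\lambda\Big).$$
The last inequality uses $r_1<1/\lambda$ and $\kappa=(m-1)(1+1/\lambda)$.

The chain of the step $b_t\to b_{t+1}$ has length at least $m-1$. Thus $b_t$ has $m-1$ distinct values whose depths exceed, respectively,
$$\kappa r_{t+1}-j(r_t+r_{t+1})\ge\kappa-j(1+r_t),\qquad j=0,\dots,m-2.$$
In the scenario of the step $b_{t-1}\to b_t$, the regret of $b_t$ is at most $r_t$. So the depths of the column maxima in that scenario sum to at least $(m-1)\kappa-B(1+r_t)-(m-1)r_t$. The regrets of $b_{t-1}$ there sum to more than $\kappa r_t$. Hence
$$D(b_{t-1})>(m-1)\kappa-B(1+r_t)+(\kappa-m+1)r_t .$$

Subtract the two estimates, using $(m-2)\kappa=2B(1+1/\lambda)$ and $0<r_t-1/\lambda<1/(\kappa\lambda)$:
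$$D(b_{t-1})-D(b_1)>(\kappa-m+1)r_t-\frac1\lambda-B\Big(r_t-\frac1\lambda\Big)>\frac{\kappa(\kappa-m)-B}{\kappa\lambda}.$$
This is positive, because $\kappa>m-1$ and $\kappa-m>m-\frac52\ge\frac{m-2}2$. It contradicts (9), and sufficiency is proved.

For necessity, it suffices to give a $0$-family in which every action fails with positive probability in some scenario. Such a family has value below $1$. There is nothing to prove for $n=m=2$, and the next two examples cover the other cases. □

**Example 1 ($m=2$, $n\ge3$):** Let the two states be equally likely. In one matrix the first two rows are $(0,1)$ and $(1,0)$, and in the other they are exchanged. All remaining rows are $(-2,2)$. The minmax regret of both matrices is $1$, and every action has regret at least $2$ somewhere. So every action fails somewhere when $\kappa<2$.

**Example 2 ($m\ge3$):** Give the first and last states probability $\frac1{2(m-1)}$ each, and the other states $\frac1{m-1}$ each. For $\lambda\ge1$, $G=1+\lambda$ and large $L$, let
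$$w=\begin{pmatrix}0&G&\cdots&(m-2)G&(m-1)G\\1&G+1&\cdots&(m-2)G+1&1\\-L&-L&\cdots&-L&(m-1)G\end{pmatrix},$$
$$w'=\begin{pmatrix}0&G&\cdots&(m-2)G&(m-1)G\\(m-2)G+1&1&\cdots&(m-3)G+1&(m-2)G+1\\(m-1)G&-L&\cdots&-L&-L\end{pmatrix}.$$
The third row appears $n-2$ times. Each row has the same distribution in the two scenarios. The first row shows that $r(w)\le1$, and the second shows that $r(w')\le\lambda$. The remaining actions fail when $L$ is large.

If $n=2$, take $\lambda=1$. The second action has regret $2m-3$ at the last state of $w$, and so does the first action at the first state of $w'$. If $n\ge3$, take $\lambda=1+1/\kappa^*$. By (5), these two regrets are now $(m-1)G-1=\kappa^*$ and $(m-1)G=\kappa^*\lambda$. In both cases every action fails somewhere when $\kappa<\kappa^*$.

## 5. The Fraction of Successful Stages

The exponent $\kappa^*$ grows with the number of states. We now fix the exponent and ask what can be guaranteed for every number of states. For $j=1,\dots,n$ define the polytope
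$$P_j=\Big\{g\in[0,1]^n:\ g_j=1,\quad\kappa(1-g_i)\le\min\Big(1,\sum_{l\ne j}g_l\Big)\text{ for all }i<j\Big\}.$$
Let
$$V(n,\kappa)=\max_x\ \min_j\ \min_{g\in P_j}\ x\cdot g,$$
where $x$ ranges over probability vectors. This is the value of a finite linear program, and Corollary 5.2 evaluates it in the main cases.

**Theorem 5.1:** *The fraction $V(n,\kappa)$ is efficiently attainable for every $m$, and*
$$\lim_{m\to\infty}v(n,m,\kappa)=V(n,\kappa).$$

The idea is to rank the actions by mean log-payoff and to randomize over the ranks. If a $CR$ action has rank $j$, Markov's inequality places the success vector in $P_j$. Means are sensitive to rare extreme payoffs, so we first round the distributions. The converse shows that in the worst case the agent can use nothing beyond this ranking.

**Proof:** *Attainability.* Take an $\varepsilon$-family and one of its scenarios $(w^0,q^0)$. The functions $F_a(\theta)=q^0(w^0(a,\cdot)>\theta)$ together take at most $nm+1$ values. Split these values into blocks by cutting at every gap larger than $\varepsilon$, and let $\varphi(z)$ be the least member of the block of $z$. Then
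$$0\le z-\varphi(z)\le nm\varepsilon,\qquad z\le z'+\varepsilon\ \Rightarrow\ \varphi(z)\le\varphi(z'). \tag{10}$$
Fix $\theta_0$ below all entries of $w^0$. Number the actions in decreasing order of $\int_{\theta_0}^\infty\varphi(F_a(\theta))\,d\theta$.

Let $(w,q)$ be any scenario of the family, with success vector $g$ and $CR$ action $j$. Write $w_l$ and $R_l$ for the log-payoff and regret of action $l$, viewed as random variables under $q$. Fix $i<j$ and $r>r(w)$. Since $w_i-r<w_j$,
$$Q(\theta):=q(w_i-r\le\theta<w_j)=q(w_j>\theta)-q(w_i>\theta+r).$$
This is within $\varepsilon$ of $F_j(\theta)-F_i(\theta+r)$. Put $\tilde Q(\theta)=\varphi(F_j(\theta))-\varphi(F_i(\theta+r))$. By (10) and the ranking,
$$\tilde Q\ge0,\qquad Q\le\tilde Q+(nm+1)\varepsilon,\qquad\int_{\mathbb R}\tilde Q\le r .$$

Integrate $Q$ over the union of the $m$ intervals $[w(j,s)-(\kappa+1)r,\ w(j,s))$. This gives
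$$\mathbb E\min\big(w_j-w_i+r,\ (\kappa+1)r\big)\le r+m(\kappa+1)r(nm+1)\varepsilon .$$
With $\varepsilon'=2m(nm+1)\varepsilon$, we get $\mathbb E\min(R_i-R_j,\kappa r)\le\kappa r\varepsilon'$. Hence
$$\kappa r\,q(R_i>\kappa r)\le\mathbb ER_j+\kappa r\varepsilon' .$$

Whenever $R_j>0$, some other action has regret $0$ and succeeds. So $\mathbb ER_j\le r\min(1,\sum_{l\ne j}g_l)$. Dividing by $r$ and letting $r\downarrow r(w)$, we obtain
$$\kappa(1-g_i-\varepsilon')\le\min\Big(1,\sum_{l\ne j}g_l\Big).$$
The vector with coordinates $\min(1,g_l+\varepsilon')$ therefore lies in $P_j$. Thus $v_\varepsilon\ge V(n,\kappa)-\varepsilon'$, and Theorem 3.1(i) gives efficient attainability.

*Optimality.* Fix $\alpha\in(0,1)$. We construct a $0$-family, with finitely many states, of value at most $V(n,\kappa)+2\alpha$. We first choose the regrets, and then choose payoffs that conceal them.

For $j\ge2$ and $g\in P_j$, write $z=\min(1,\sum_{l\ne j}g_l)$. Call $g$ *strict* if $g_l<1$ for all $l\ne j$ and $\kappa(1-g_i)<z$ for all $i<j$. Taking all $g_l$ with $l\neq j$ slightly below $1$ gives a strict point. By convexity, strict points are dense in $P_j$. Choose a finite set $P_j'$ of strict points such that every point of $P_j$ is within $\alpha$ of one of them in each coordinate.

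Choose integers $0=d_1<d_2<r_2<d_3<r_3<\dots<d_n<r_n$, in this order, so that
$$\frac{zr_j+d_l-d_j}{1-g_l}\ge\kappa r_j+1\qquad\text{for all }j\ge2,\ g\in P'_j,\ l\ne j. \tag{11}$$
For $l<j$ this holds once $r_j$ is large, by strictness. For $l>j$ it holds once $d_l$ is large.

Fix $j\ge2$ and $g\in P_j'$. Take events $\Omega_l$, for $l\ne j$, with probabilities $g_l$ and with a union $\Omega$ of probability $z$. Arcs laid end to end on a circle of length $1$ will do. Let $R_j=r_j$ on $\Omega$ and $R_j=0$ elsewhere. For $l\ne j$, let $R_l=0$ on $\Omega_l$. Outside $\Omega_l$, let $R_l$ be the left side of (11), rounded at random to an adjacent integer so as to preserve its mean. Then
$$\min_lR_l=0,\qquad R_j\le r_j,\qquad Prob(R_l\le\kappa r_j)=g_l,\qquad\mathbb E(R_l-R_1)=d_l .$$
The variables $Z_l=R_1-R_l+d_l$ are integer-valued, have mean $0$, and are bounded in absolute value by some constant $c$.

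For a large integer $L$, let $X$ be independent of the regrets, with law $\tau(k)=\max(L-|k|,0)/L^2$ on the integers. Let $\tau_l$ be the law of $X+Z_l$. Successive values of $\tau$ differ by at most $L^{-2}$. Hence, uniformly in $k$,
$$\tau_l(k)-\tau(k)=O(L^{-2}),$$
$$Prob(X+Z_l>k)-Prob(X>k)=\tau(k)\,\mathbb EZ_l+O(L^{-2})=O(L^{-2}).$$
Both differences vanish for $|k|>L+c$. Let $\omega$ be the uniform law on $\{-2L,\dots,2L\}$, and define
$$\mu_l=\omega+\frac{1-\alpha}\alpha(\tau-\tau_l).$$
For large $L$, each $\mu_l$ is a probability distribution, and
$$\mu_l\big((k+1,\infty)\big)\le\mu_j\big((k,\infty)\big)\quad\text{for every integer }k.$$
Indeed, for $|k|\le L+c+1$ the two tails of $\omega$ differ by $1/(4L+1)$, which dominates the corrections. For other $k$ the corrections vanish. So if $W_1,\dots,W_n$ are generated from the quantile functions of $\mu_1,\dots,\mu_n$ with one uniform variable, then $W_l\le W_j+1$ for all $l$.

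Define a scenario by drawing its column as follows:
$$w_l=\begin{cases}X+R_1-R_l\ \text{ for all }l,&\text{with probability }1-\alpha,\\ W_l-d_l\ \text{ for all }l,&\text{with probability }\alpha.\end{cases}$$
In the first case the regrets are exactly $R_1,\dots,R_n$. In the second, the regret of $j$ is at most $d_j+1\le r_j$. Thus $r(w)\le r_j$, and the success vector is at most $g+\alpha$ in each coordinate. For every $l$, the law of $w_l+d_l$ is
$$(1-\alpha)\tau_l+\alpha\mu_l=(1-\alpha)\tau+\alpha\omega .$$
Using the same $L$ for all $j$ and $g$, we obtain a $0$-family.

Add one more scenario, $w_l=W-d_l$, where $W$ has this common law. Its minmax regret is $0$ and its success vector is $(1,0,\dots,0)$, which is below every point of $P_1$.

Now for every $g\in\bigcup_jP_j$, some scenario of the family has success vector at most $g+2\alpha$. So the value of the family is at most $V(n,\kappa)+2\alpha$. By Theorem 3.1(ii), this bounds $v(n,m,\kappa)$ for all large $m$. □

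**Corollary 5.2:**
$$V(n,1)=\frac2{n+1},\qquad V(2,\kappa)=\frac{\kappa+1}{\kappa+2},\qquad\inf_nV(n,\kappa)=\lim_{n\to\infty}V(n,\kappa)=1-\frac1\kappa .$$

**Proof:** Let $x=(\kappa+1,1,\dots,1)/(\kappa+n)$. For $j\ge2$ and $g\in P_j$, the constraint with $i=1$ gives
$$(\kappa+n)\,x\cdot g=1+\kappa g_1+\sum_{l\ne j}g_l\ge\kappa+1.$$
For $j=1$ the bound $(\kappa+n)\,x\cdot g\ge\kappa+1$ is immediate. So $V\ge(\kappa+1)/(\kappa+n)$. Taking $x=(1,0,\dots,0)$ instead gives $V\ge1-1/\kappa$.

For the upper bounds, let $x$ be optimal. The polytope $P_1$ gives $x_1\ge V$.

If $n=2$, then $(\frac\kappa{\kappa+1},1)\in P_2$. So $1-\frac{x_1}{\kappa+1}\ge V$, which gives $V\le\frac{\kappa+1}{\kappa+2}$.

If $\kappa=1$ and $n\ge3$, the indicator vector of $\{j,l\}$ lies in $P_j$. So $x_j+x_l\ge V$ for distinct $j,l\ge2$, and $1\ge V+(n-1)V/2$.

Finally, let $\kappa>1$ and $(n-1)(1-1/\kappa)\ge1$. The vector with $1$ in coordinate $j$ and $1-1/\kappa$ elsewhere lies in $P_j$. Choosing $j$ with $x_j\le1/n$ gives $V\le1-\frac1\kappa+\frac1{n\kappa}$. □

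For example, an agent with two actions can always secure the competitive ratio in two thirds of the stages and its square in three quarters. Neither fraction can be improved without a bound on the number of states.

## 6. Discussion

The closest earlier work is that of Monderer and Tennenholtz (1997), from which we take the model and the criterion. Their impossibility result states that $v(2,3,1)<1$. We know of no earlier determination of the best exponent or the best fraction. Since our proofs use $w=\ln u$, the results also give the best multiples of the additive minmax regret.

Work on adversarial bandits controls total reward (Auer, Cesa-Bianchi, Freund, & Schapire, 2002). Applied to log-payoffs with known bounds, and combined with Markov's inequality, it yields the fraction $1-1/\kappa$ after a time that depends on the payoffs. That argument gives nothing at $\kappa=1$, and it does not give almost all stages for any $\kappa$. Theorem 5.1 removes the dependence on the payoffs and finds the optimal fraction for each $n$. Recent work on unknown matrix games also studies cumulative shortfall, measured against the mixed or pure maxmin value (O'Donoghue, Lattimore, & Osband, 2021; Ito, Luo, Maiti, Tsuchiya, & Wu, 2026). Our benchmark changes with the unobserved state, so the agent generally cannot tell whether a stage was successful.

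The principle behind Theorem 3.1 is known. Long-run guarantees under partial monitoring are governed by the opponent's mixed actions that produce the same signals (Kohlberg, 1975; Rustichini, 1999; Perchet, 2011; Mannor, Perchet, & Stoltz, 2011). We gave a direct proof because we need bounds that are uniform over a continuum of games with unknown sets of signals. The proof uses the exponential weights and importance sampling of Auer et al. Choosing the action and the estimators jointly by a minimax argument follows Lattimore and Szepesvári (2020).

The construction in Section 5 also has precedents. Common noise is used to hide differences between actions in bandit lower bounds (Gerchinovitz & Lattimore, 2016). Pomatto, Strack, and Tamuz (2020) show that independent noise can turn a comparison of means into stochastic dominance. Our construction additionally makes the reward distributions exactly equal across scenarios, while keeping the regret of one action small in every state.

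Two matters remain open. For exponents from $\kappa^*$ up to $2m-1$, our $K$ depends only on $n$, $m$ and $\delta$, but we have not shown that it is polynomial. Also, efficiency here refers to the number of stages, as it does for Monderer and Tennenholtz. The strategy of Section 3 maintains exponentially many weights, and we make no claim about computation time.
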